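# Deep Fictitious Play on a Fixed Sample: Insider Equilibria and Exact Learning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep fictitious play computes open-loop Nash equilibria by drawing $M$ noise paths once and letting all players train on them, stage after stage. We determine which equilibrium this procedure learns in asymmetric $N$-player linear-quadratic games with additive noise. For policies that are linear in a nested family of features, and for every $M$, the expected training costs equal the equilibrium costs of an *insider game*, in which the future noise is announced at a random date. On fresh paths the learned strategy is unbiased, and we compute its covariance exactly. For affine policies on fine grids, the error has a finite limit up to and including the interpolation threshold, and diverges at every fixed ratio beyond it. For fully connected networks of bounded width and Lipschitz constant, the true equilibrium is an approximate equilibrium on the sample when the number of time steps is $o(M)$, and is not when that number is proportional to $M$.

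## 1. Introduction

An open-loop strategy in a stochastic differential game is a function of the past noise. Deep fictitious play, introduced by Hu [11], is built on this definition. It divides $[0,T]$ into $N_T$ steps, represents each action by a neural network fed with the entire noise history, and lets the players repeatedly best respond to one another. Expected costs are replaced by averages over $M$ simulated paths. These are drawn once [11, Algorithm 1, Step 2] and shared by all players at all stages.

The convergence theorem of [11] concerns exact expectations, so it does not describe the limit of this procedure. The number of inputs grows with the date and with the fineness of the grid. Moreover, a player who fits accidental correlations between the past and the future of the sample passes them on to her opponents. We therefore ask: *which equilibrium is learned, and how far is it from the true one?*

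Let $\alpha^*$ be the true equilibrium and $\hat\alpha$ the learned one. Let $\alpha^{[k]}$ be the equilibrium when all future noise is announced at date $k$. Suppose that the policies at date $k$ are linear combinations of $p_k<M$ features. Under the hypotheses of Theorem 3.2,

$$\mathbb E\,\hat J^i(\hat\alpha)=J^i(\alpha^*)+\sum_k\frac{p_k-p_{k-1}}{M}\big(J^i(\alpha^{[k]})-J^i(\alpha^*)\big),$$

$$\mathbb E\,\|\hat\alpha-\alpha^*\|^2=\sum_k(\lambda_k-\lambda_{k-1})\,\|\alpha^{[k]}-\alpha^*\|^2 .$$

Here $J^i$ and $\hat J^i$ are the true and training costs of player $i$, and $\lambda_k$ is the prediction variance of ordinary least squares on the features of date $k$. The features enter only through the scalars $p_k,\lambda_k$, and the game only through its insider equilibria.

**Main contribution.** First, we prove these identities for every sample size, without symmetry, smallness or Gaussian assumptions (Theorem 3.2). Second, we find the learning curve of affine policies in the continuous-time limit. It jumps from a finite value to infinity at the interpolation threshold (Theorem 4.3). Third, for the network architecture of [11] with bounded Lipschitz constants, we show that the critical sample size is of order $N_T$ (Theorem 4.4).

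**Related literature.** Later convergence results for fictitious play in these games [6, 12, 1] also concern exact expectations or population losses.

The closest work is that of Reppen and Soner [18]. For a single controller, they show that the training value is asymptotically at most the anticipative value when the policy class becomes dense, and they prove Rademacher bounds for large samples. Further upper bounds appear in [13, 2, 9], and [15] studies sampled Bellman recursions for time-discretized problems. Woo, Liu and Choi [21] bound the look-ahead bias of least squares Monte Carlo in terms of the ratio of regressors to paths. Jacquier, Muhle-Karbe and Mulligan [14] compute in-sample and out-of-sample moments of trading strategies built on linear predictors. Our identities describe the whole range between the adapted and the anticipative regimes, for decisions coupled across dates and players. To our knowledge they are new even for $N=1$.

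With one player and one decision they reduce to classical regression formulas [4, 16]. The orthogonality of nested least squares fits is familiar from model averaging [7], and Lemma 3.1 is a Hilbert space form of certainty equivalence [19]. In ridgeless regression the risk peaks at the interpolation threshold and descends again [8]. Theorem 4.3 shows a different behavior.

**Organization of the paper.** Section 2 defines the training game, and Section 3 solves it. Section 4 treats the continuous-time limit. Section 5 gives closed forms for the systemic risk model used in [11]. Section 6 concludes.

## 2. Deep fictitious play on a fixed sample

We use the following notation.

- The step is $h=T/N_T$, and decisions are taken at dates $k=0,\dots,N_T-1$. Actions are scalar, only to simplify the notation.
- The noise $\xi=(\xi_1,\dots,\xi_{N_T})$ consists of independent centered vectors in $\mathbb R^m$ with identity covariance. We write $\xi_{\le k}$ and $\xi_{>k}$ for its past and future, and $\mathcal F_k=\sigma(\xi_{\le k})$.
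- A strategy profile $\alpha=(\alpha^i_k)$ is adapted, and $\|\alpha\|^2=h\sum_k\mathbb E|\alpha_k|^2<\infty$.
- The sample consists of independent copies $\xi^{(1)},\dots,\xi^{(M)}$ of $\xi$. Their first $k$ steps generate the $\sigma$-field $\mathcal G_k$.
- For a function $y$ of $\xi$, the boldface $\boldsymbol y\in\mathbb R^M$ lists its values on the sample.

When a profile depends on the sample, its norm and its true costs integrate over a fresh path only.

### 2.1. The discretized game

Player $i$ has the cost $J^i(\alpha)=\mathbb E\,\ell^i(\alpha,\xi)$, where $\ell^i(\beta,\xi)$ is a polynomial of degree at most two in the actions $\beta\in\mathbb R^{NN_T}$ and the noise. This covers Euler schemes of linear-quadratic games with additive noise, also with delays. Define the pathwise gradient by

$$F^i_k(\beta,\xi)=\frac1h\frac{\partial \ell^i}{\partial\beta^i_k},\qquad F(\beta,\xi)=H\beta+\sum_{j}\Gamma_j\xi_j+F^0 .$$

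Let $D$ be the matrix obtained from $H$ by deleting the blocks that couple different players. Let $P_k$ be the coordinate projection on the dates $\ge k$.

**Assumption 2.1.** $D$ is positive definite, and each $P_kHP_k$ is invertible on the range of $P_k$.

We denote this inverse, extended by zero, by $S_k$, and put $S_{N_T}=0$. The assumption says that each cost is strictly convex in the player's own actions and that each deterministic subgame has a unique equilibrium.

### 2.2. The training game

At date $k$ the players choose policies in $\mathcal V_k=\operatorname{span}(\phi_1,\dots,\phi_{p_k})$, where the features $\phi_r$ are orthonormal functions of $\xi$.

**Assumption 2.2.** The spaces $\mathcal V_k$ increase with $k$. Each $\mathcal V_k$ consists of functions of $\xi_{\le k}$ and contains all affine ones.

Examples are the affine policies, with $p_k=1+mk$, and the polynomials of a given degree. Another is a network with frozen hidden weights whose output layer also receives the inputs and the features of earlier dates.

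The *training game* has these strategy spaces and the costs

$$\hat J^i(\alpha)=\frac1M\sum_{\mu=1}^M\ell^i\big(\alpha(\xi^{(\mu)}),\xi^{(\mu)}\big).$$

At stage $n+1$ of fictitious play, player $i$ minimizes $\hat J^i$ against the policies of stage $n$.

Let $\Phi_k$ be the matrix with columns $\boldsymbol\phi_1,\dots,\boldsymbol\phi_{p_k}$, and $\Pi_k$ the orthogonal projection on its column space. Put

$$r_k=\mathbb E\operatorname{rank}\Phi_k,\qquad \lambda_k=\mathbb E\operatorname{tr}(\Phi_k^\top\Phi_k)^{-1},$$

with $\lambda_k=\infty$ if the matrix is singular with positive probability. For Gaussian noise and real-analytic features, $r_k=\min(p_k,M)$. We write $\Delta\Pi_k=\Pi_k-\Pi_{k-1}$, and similarly $\Delta r_k$ and $\Delta\lambda_k$. Objects with index $-1$ are zero.

## 3. Linear-quadratic games

In this section we determine (a) the limit of the training, (b) its costs on the sample, and (c) its error on fresh paths.

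### 3.1. The projection approach

The true game, the insider games and the training game are solved by the same lemma. Below, matrices act on the indices $(i,k)$ and Hilbert space projections act on each entry, so the two commute.

**Lemma 3.1.** *Let $\mathcal H_0\subset\dots\subset\mathcal H_{N_T-1}$ be closed subspaces of a Hilbert space $\mathcal H$, with orthogonal projections $\Pi_k$. For $y\in\mathcal H^{NN_T}$, the system*

$$u^i_k\in\mathcal H_k,\qquad \Pi_k(Hu+y)^i_k=0\qquad\text{for all }i,k$$

*has the unique solution $u=-\sum_k\Delta\Pi_kS_ky$.*

*Proof.* The first condition says that $u=\sum_k\Delta\Pi_ku$ and $\Delta\Pi_ku=P_k\Delta\Pi_ku$. The second says that $P_k\Delta\Pi_k(Hu+y)=0$ for every $k$. The system therefore splits into the equations $P_kHP_k\,\Delta\Pi_ku=-P_k\Delta\Pi_ky$. ∎

By convexity, equilibria are characterized by the first-order conditions. Taking $\mathcal H_k=L^2(\mathcal F_k)$ gives the unique open-loop equilibrium

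$$\alpha^*=-S_0F^0-\sum_jS_j\Gamma_j\xi_j .$$

Its pathwise gradient $\gamma=F(\alpha^*,\xi)$ is affine and satisfies $\mathbb E[\gamma_k\mid\mathcal F_k]=0$. Hence $P_k\gamma$ is linear in $\xi_{>k}$. Consequently

$$\delta^k:=-S_k\gamma\quad\text{is linear in }\xi_{>k}\text{ and vanishes at dates before }k. \tag{3.1}$$

Suppose now that $\xi$ is announced to all players at date $k$. We apply the lemma with $y=\gamma$, enlarging $\mathcal H_l$ to $L^2(\mathcal F_{N_T})$ for $l\ge k$. By (3.1), the unique equilibrium is

$$\alpha^{[k]}=\alpha^*+\delta^k .$$

The value $k=N_T$ stands for no announcement. If the announcement comes at a random date $\tau$ independent of $\xi$, the equilibrium is $\alpha^{[\tau]}$. The players need not know $\tau$ in advance, because $\alpha^{[\tau]}$ agrees with $\alpha^*$ before $\tau$.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) For every sample the training game has an equilibrium, and every equilibrium $\hat\alpha$ satisfies*

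$$\hat{\boldsymbol\alpha}=\boldsymbol\alpha^*+\sum_k\Delta\Pi_k\,\boldsymbol\delta^k. \tag{3.2}$$

*If fictitious play with exact expectations converges from every initial belief, then fictitious play on any sample converges geometrically to (3.2), with a worst-case rate at least as good.*

*(b) Let $\tau\in\{0,\dots,N_T\}$ be independent of $\xi$, with $\mathbb P(\tau\le k)=r_k/M$ for $k<N_T$. For every polynomial $\psi$ of degree at most two,*

$$\mathbb E\,\frac1M\sum_{\mu}\psi\big(\hat\alpha(\xi^{(\mu)}),\xi^{(\mu)}\big)=\mathbb E\,\psi(\alpha^{[\tau]},\xi).$$

*In particular, $\mathbb E\,\hat J^i(\hat\alpha)$ is the equilibrium cost of player $i$ in the game with announcement at $\tau$.*

*(c) Suppose $\lambda_l<\infty$, and let $e=\hat\alpha(\xi)-\alpha^*(\xi)$ be the error on a fresh path. Then $\mathbb E[e_l\mid\xi]=0$, and for $l'\le l$,*

$$\mathbb E\big[e_{l'}e_l^\top\big]=\sum_{k\le l}\Delta\lambda_k\;\mathbb E\big[\delta^k_{l'}(\delta^k_l)^\top\big]. \tag{3.3}$$

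**Remark 3.3.** Let $\ell_2^i$ be the part of $\ell^i$ that is quadratic in the actions. If all $\lambda_k$ are finite, (c) gives

$$\mathbb E\,J^i(\hat\alpha)=J^i(\alpha^*)+\sum_k\Delta\lambda_k\,\mathbb E\,\ell^i_2(\delta^k).$$

For one player, $\mathbb E\,\ell_2(\delta^k)=J(\alpha^*)-J(\alpha^{[k]})$ is the value of foresight from date $k$. The training cost is then biased downward and the true cost upward.

In a game, public information can hurt everybody, as in [10], and the order can be reversed. Take $N=2$, $N_T=m=1$ and $\ell^i=\frac12(\beta^i-\xi)^2+(\beta^j+\xi)^2$, where $j\ne i$. Both players have expected training cost $\frac32+\frac5{2M}$ and expected true cost $\frac32+\frac3{2M}$.

### 3.2. Proof of Theorem 3.2

**Part (a).** Since $\alpha^*$ is affine, it belongs to the policy class. Apply Lemma 3.1 in $\mathbb R^M$ to the column spaces of the $\Phi_k$, with $y=\boldsymbol\gamma$ and $u=\hat{\boldsymbol\alpha}-\boldsymbol\alpha^*$. This gives existence and (3.2).

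Let $u^n$ be the difference between stage $n$ and the equilibrium. The first-order conditions for the best responses read

$$\Pi_k\big(Du^{n+1}+(H-D)u^n\big)_k=0 .$$

Lemma 3.1 also applies with $D$ in place of $H$, and we call the corresponding inverses $S_k^D$. It gives

$$\Delta\Pi_ku^{n+1}=\Psi_k\,\Delta\Pi_ku^n,\qquad \Psi_k=-S^D_k(H-D)P_k .$$

These components are orthogonal, so $n$ stages multiply the norm of the error by at most $\max_k\|\Psi_k^n\|$.

The same recursion holds with exact expectations. There every $\Delta\Pi_k$ is nonzero, so the bound is attained, and convergence from all initial beliefs forces $\Psi_k^n\to0$ for all $k$. This proves (a).

**Part (b).** Let $x$ be affine in $\xi$, let $y$ be linear in $\xi_{>k}$, and let $Z$ be a $\mathcal G_k$-measurable $M\times M$ matrix. Then

$$\mathbb E[\boldsymbol x^\top Z\boldsymbol y\mid\mathcal G_k]=\operatorname{tr}(Z)\,\mathbb E[xy]. \tag{3.4}$$

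Indeed, split $x$ into an $\mathcal F_k$-measurable part and a part $x'$ linear in $\xi_{>k}$. The first part contributes zero to both sides. The pair $(\boldsymbol x',\boldsymbol y)$ is independent of $\mathcal G_k$, and $\mathbb E[\boldsymbol y\boldsymbol x'^\top]=\mathbb E[xy]I$.

Write $\psi(\alpha^*+u,\xi)=\psi(\alpha^*,\xi)+x(\xi)\cdot u+\psi_2(u)$, with $x$ affine and $\psi_2$ a quadratic form, and insert (3.2). The mixed terms in $\psi_2$ vanish because $\Delta\Pi_j\Delta\Pi_k=0$ for $j\ne k$. By (3.1), the identity (3.4) with $Z=\Delta\Pi_k$ applies to the other terms containing $u$. The expected sample mean is therefore

$$\mathbb E\,\psi(\alpha^*,\xi)+\sum_k\frac{\Delta r_k}{M}\,\mathbb E\big[x\cdot\delta^k+\psi_2(\delta^k)\big]=\mathbb E\,\psi(\alpha^{[\tau]},\xi).$$

**Part (c).** The matrix $\Phi_l$ has full column rank almost surely. For $k\le l$ put $\Phi_k^+=(\Phi_k^\top\Phi_k)^{-1}\Phi_k^\top$ and $\Theta_k=\Phi_l^+\Delta\Pi_k$.

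The matrix $\Phi_l^+\Pi_k$ is $\Phi_k^+$ completed by zero rows, since both return the coefficients of the projection on the first $p_k$ columns. Hence $\Theta_k$ is $\mathcal G_k$-measurable, and

$$\Theta_k\Theta_j^\top=0\quad(j\ne k),\qquad \sum_{j\le k}\operatorname{tr}\Theta_j\Theta_j^\top=\operatorname{tr}(\Phi_k^\top\Phi_k)^{-1}. \tag{3.5}$$

By (3.2), the coefficient vector of $e^i_{l'}$ in the basis $\phi_1,\dots,\phi_{p_l}$ is $\sum_{k\le l}\Theta_k\boldsymbol\delta^{k,i}_{l'}$. Since $\boldsymbol\delta^k$ is centered and independent of $\mathcal G_k$, each summand is square integrable and centered. This proves unbiasedness.

By orthonormality, $\mathbb E[e^i_{l'}e^{i'}_l]$ is the expected inner product of two such coefficient vectors. For the pair of summands $(j,k)$, condition on $\mathcal G_{\max(j,k)}$ and use (3.4) with $Z=\Theta_j^\top\Theta_k$ or its transpose. The pair contributes

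$$\mathbb E\operatorname{tr}(\Theta_j^\top\Theta_k)\;\mathbb E[\delta^{j,i}_{l'}\delta^{k,i'}_l].$$

By (3.5), the first factor is $\Delta\lambda_k$ if $j=k$ and zero otherwise. This is (3.3). ∎

## 4. The continuous-time limit

### 4.1. The model and the limit theorems

Let $W$ be an $m$-dimensional Brownian motion, and consider

$$dX_t=(AX_t+B\alpha_t)\,dt+\sigma\,dW_t,\qquad J^i=\mathbb E\Big[\int_0^Tf^i(X_t,\alpha^i_t)\,dt+\tfrac12X_T^\top G^iX_T\Big],$$

where $f^i(x,\beta)=\frac12(\beta-q^i\cdot x)^2+\frac12x^\top Q^ix$. The initial state is deterministic, the coefficients are constant, and $Q^i,G^i\ge0$.

We use the Euler scheme with $\xi_j=(W_{jh}-W_{(j-1)h})/\sqrt h$, and identify vectors indexed by dates with step functions. From now on $\alpha^{*,h}$, $\gamma^h$, $\delta^{k,h}$ and $S_k^h$ denote the objects of Section 3. Constants do not depend on $h$ or $M$.

With $B^i$ the $i$th column of $B$, the pathwise gradient in continuous time is

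$$F^i_t=\alpha^i_t-q^i\cdot X_t+(B^i)^\top\Big(\int_t^Te^{A^\top(r-t)}\nabla_xf^i(X_r,\alpha_r^i)\,dr+e^{A^\top(T-t)}G^iX_T\Big).$$

By variation of constants,

$$F_t=\alpha_t+\int_0^TK(t,r)\alpha_r\,dr+\int_0^T\Gamma(t,r)\,dW_r+F^0(t). \tag{4.1}$$

The function $F^0$ is Lipschitz. The kernels $K$ and $\Gamma$ are bounded, and Lipschitz on either side of the diagonal. Let $P_s$ denote multiplication by $1_{[s,T]}$.

**Assumption 4.1.** For each $s\in[0,T]$, the operator $I+P_sKP_s$ is injective on $L^2([0,T];\mathbb R^N)$.

Equivalently, each deterministic subgame started from the zero state has only the zero equilibrium. By the Fredholm alternative and continuity in $s$, the operators $S_s=(I+P_sKP_s)^{-1}P_s$ are uniformly bounded. Define

$$\alpha^*=-S_0F^0-\int_0^TS_r\Gamma(\cdot,r)\,dW_r,\qquad\gamma=F(\alpha^*),\qquad\delta^s=-S_s\gamma,\qquad\alpha^{[s]}=\alpha^*+\delta^s .$$

The process $\alpha^*$ is adapted. Since $P_r(I+K)S_r=P_r$, the variable $\gamma_t$ is a Wiener integral over $[t,T]$. Thus $\alpha^*$ is an open-loop Nash equilibrium. The profile $\alpha^{[s]}$ agrees with $\alpha^*$ before $s$ and makes $F$ vanish pathwise after $s$.

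**Lemma 4.2.** *Assumption 2.1 holds for small $h$. For $0\le s\le t<T$, $k=\lfloor s/h\rfloor$ and $l=\lfloor t/h\rfloor$,*

$$\mathbb E|\alpha^{*,h}_l-\alpha^*_t|^2+\mathbb E|\gamma^h_l-\gamma_t|^2+\mathbb E|\delta^{k,h}_l-\delta^s_t|^2\le Ch,$$

$$\mathbb E|\delta^{k,h}_l|^2\le C(T-kh),\qquad \mathbb E|\delta^s_t|^2\le C(T-s).$$

*On this set, $\alpha^*_t$, $\gamma_t$ and $\delta^s_t$ are bounded and continuous in mean square.*

*Proof.* The part of $\ell^i$ that is quadratic in $\beta^i$ is at least $\frac h2\sum_k(\beta^i_k-q^i\cdot x_k)^2$, where $x_k$ is linear in the earlier actions. The first nonzero action contributes a positive term, so $D>0$.

The discrete gradient has the form (4.1), with powers of $I+hA$ and Riemann sums in place of exponentials and integrals. Its coefficients $K^h,\Gamma^h,F^{0,h}$ are bounded. They are within $Ch$ of their limits, except for the kernels on the diagonal cells of the grid. Hence

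$$\|P_{kh}K^hP_{kh}-P_sKP_s\|\le C\sqrt h\qquad\text{if }|s-kh|\le h .$$

So the $S^h_k$ exist and are uniformly bounded for small $h$.

Let $y$ and $y^h$ be uniformly bounded functions of time, possibly Hilbert space valued, with $\|y^h-y\|_{L^2}\le C\sqrt h$. The last display gives $\|S_k^hy^h-S_sy\|_{L^2}\le C\sqrt h$. The identity $S_sy=P_s(y-KS_sy)$ and its discrete version then show that both functions are uniformly bounded, and that

$$|S^h_ky^h(t)-S_sy(t)|\le|y^h(t)-y(t)|+C\sqrt h\qquad\text{for }t\ge\max(s,kh). \tag{4.2}$$

Applying (4.2) to $y=F^0$ and to $y=\Gamma(\cdot,r)$, and using the Itô isometry, gives the estimate for $\alpha^*$. The estimate for $\gamma$ follows from (4.1), and that for $\delta$ from (4.2) with $y=\gamma$.

The Wiener integrand of $\gamma_t$ is bounded, so $\mathbb E|\gamma_t|^2\le C(T-t)$. The identity for $S_s$ then bounds $\delta^s=-S_sP_s\gamma$ as claimed, and the discrete case is the same.

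Finally, each point $(s,t)$ lies in the relative interior of a grid cell when $N_T$ is a large prime. The first estimate therefore implies continuity. ∎

In both theorems below, Assumption 4.1 holds and

$$h\to0,\qquad \frac m{Mh}\to\kappa\in[0,\infty).$$

Thus $\kappa t$ is the limiting ratio of inputs to paths at time $t$.

**Theorem 4.3.** *Let the policies be affine, and let $\hat\alpha$ be any equilibrium of the training game.*

*(a) The training costs satisfy*

$$\mathbb E\,\hat J^i(\hat\alpha)\to\kappa\int_0^{\min(T,1/\kappa)}J^i(\alpha^{[s]})\,ds+(1-\kappa T)^+J^i(\alpha^*).$$

*(b) If $M\ge mN_T+2$, so that $\kappa T\le1$, then*

$$\|\hat\alpha-\alpha^*\|^2\to\int_0^T\frac{\kappa\,\|\alpha^{[s]}-\alpha^*\|^2}{(1-\kappa s)^2}\,ds\qquad\text{in }L^1 .$$

*The limit is finite, also when $\kappa T=1$.*

*(c) If $\kappa T>1$ and $\mathbb E|\delta^t_t|^2>0$ at $t=1/\kappa$, then $\|\hat\alpha-\alpha^*\|\to\infty$ in probability.*

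The reason for (c) is that the number of inputs crosses $M$ at the interior time $1/\kappa$. The error diverges before that time, so no rule for selecting among interpolating policies can remove it. At $\kappa T=1$ the crossing occurs at maturity, when nothing is left to foresee.

We next allow all weights of a network to be trained. Let $\mathcal N(w,L)$ be the set of profiles in which each $\alpha^i_k$ is an $L$-Lipschitz function of $\xi_{\le k}$, depends on at most $w$ linear forms, and is bounded by $L$ at the origin. This includes feed-forward networks of any depth that obey these bounds and have $w$ neurons in the first hidden layer. The experiments of [11] use $w=8$. By Lemma 4.2, $\alpha^{*,h}\in\mathcal N(1,L_0)$ for some fixed $L_0$.

**Theorem 4.4.** *Fix $w\ge1$ and $L\ge L_0$.*

*(a) If $\kappa=0$, then $\sup_{\mathcal N(w,L)}|\hat J^i-J^i|\to0$ in probability, where $J^i$ is the discretized cost. In particular, $\alpha^{*,h}$ is an $o(1)$-equilibrium on the sample against deviations in $\mathcal N(w,L)$.*

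*(b) Let $\kappa>0$, and suppose that $\alpha^{*,i}_t$ and $\gamma^i_t$ both have positive variance for some $t\in(0,T)$. There is $c>0$ such that the following holds with probability tending to one. From every $\alpha\in\mathcal N(w,L)$ with $\|\alpha-\alpha^{*,h}\|\le c$, player $i$ can lower $\hat J^i$ by at least $c$. She can do so by changing only her first-layer weights, while staying in $\mathcal N(w,2L)$.*

Part (b) applies to the profile $(\alpha^{i,n+1},\alpha^{-i,n})$ at every stage $n$. Networks in $\mathcal N(w,L)$ that are nearly optimal in their first-layer weights therefore cannot converge to the true equilibrium, however many stages are played.

### 4.2. Proof for affine policies

We first compute $\lambda_k$. The centered Gram matrix of the $mk$ inputs is Wishart with $M-1$ degrees of freedom, and is independent of their sample mean. For $mk\le M-3$ its inverse has mean $I/(M-2-mk)$ [17, Chapter 3]. Block inversion gives

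$$\lambda_k=\frac1M+\Big(1+\frac1M\Big)\frac{mk}{M-2-mk}. \tag{4.3}$$

Let $\mathcal E_l$ be the mean square of $\hat\alpha_l-\alpha^{*,h}_l$ on a fresh path, given the sample.

**Lemma 4.5.** *If $\zeta>0$, $p_l\le(1-\zeta)M$ and $M$ is large, then $\operatorname{Var}\mathcal E_l\le C_\zeta/M$.*

*Proof.* It suffices to treat one player $i$. Take $\phi_1=1$, and let $\phi_2,\phi_3,\dots$ be all the coordinates of $\xi$ in chronological order. Let $k(r)$ be the date at which $\phi_r$ is observed, and put $p=p_l$. By (3.1) and Lemma 4.2,

$$\delta^{k(r),h,i}_l=\sum_{j>r}d_{rj}\phi_j,\qquad d_r:=\sum_{j>r}d_{rj}^2\le C\qquad(r\le p).$$

Let $o_1,\dots,o_p$ be the Gram–Schmidt vectors of $\boldsymbol\phi_1,\dots,\boldsymbol\phi_p$, and put $R_{rj}=o_r^\top\boldsymbol\phi_j$. Rotation invariance of each successive column gives Bartlett's decomposition [17]. The variables $R_{rj}$ with $j\ge r$ are independent, and those with $j>r$ are standard normal. Moreover $R_{11}^2=M$, and $R_{rr}^2\sim\chi^2_{M-r+1}$ for $r\ge2$. In particular,

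$$c_r:=\mathbb ER_{rr}^{-2}\le C/M,\qquad \mathbb ER_{rr}^{-4}\le C/M^2 .$$

Let $x_1,\dots,x_p$ be the coefficients of $\hat\alpha^i_l-\alpha^{*,h,i}_l$, and put $x_j=0$ for $j>p$. Multiplying (3.2) by $o_r^\top$ gives

$$x_r=R_{rr}^{-1}\sum_{j>r}R_{rj}(d_{rj}-x_j).$$

By backward induction, $x_r$ depends only on the rows $r,\dots,p$ of $R$.

Put $U_r=\sum_{j\ge r}x_j^2$ and $b_r=\sum_{j>r}d_{rj}x_j$. Given the rows after $r$, the variable $x_r$ is centered, its variance is $c_r(d_r-2b_r+U_{r+1})$, and its fourth moment is at most $CM^{-2}(1+U_{r+1})^2$. It follows that

$$\mathbb E(1+U_r)^2\le(1+C/M)\,\mathbb E(1+U_{r+1})^2 .$$

These moments are therefore bounded, so $\mathbb Ex_r^2\le C/M$ and $\mathbb Ex_r^4\le C/M^2$. The $x_j$ are orthogonal, so $\mathbb Eb_r^2\le C/M$ as well.

We can now write

$$U_r=(1+c_r)U_{r+1}+c_r(d_r-2b_r)+y_r,$$

where the $y_r$ are backward martingale differences with $\mathbb Ey_r^2\le C/M^2$. Hence $U_1=\sum_r\pi_r(c_rd_r-2c_rb_r+y_r)$, with deterministic $\pi_r=\prod_{j<r}(1+c_j)\le C$. Both random sums have $L^2$ norm at most $CM^{-1/2}$. Since $U_1$ is the contribution of player $i$ to $\mathcal E_l$, the lemma follows. ∎

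*Proof of Theorem 4.3.* (a) By Lemma 4.2, the discrete insider equilibrium with $k=\lfloor s/h\rfloor$ converges to $\alpha^{[s]}$ in $L^2(dt\otimes d\mathbb P)$, uniformly in $s$. By variation of constants, the states and costs converge as well. Now apply Theorem 3.2(b) with $r_k=\min(1+mk,M)$.

(b) We may replace $\alpha^*$ by $\alpha^{*,h}$. By (3.3),

$$\mathbb E\,h\sum_{lh\le t_1}\mathcal E_l=h^2\sum_{kh\le lh\le t_1}\frac{\Delta\lambda_k}{h}\,\mathbb E|\delta^{k,h}_l|^2. \tag{4.4}$$

By (4.3), $\Delta\lambda_k/h\to\kappa/(1-\kappa s)^2$ when $kh\to s>0$ and $\kappa s<1$. The hypothesis on $M$ gives $M-2-mk\ge(M-2)(1-k/N_T)$, and hence

$$\frac1M\le\Delta\lambda_k\le\frac{C}{M(T-kh)^2}. \tag{4.5}$$

By Lemma 4.2, the summand in (4.4), viewed as a step function of $(s,t)$, is bounded by $C/(T-\min(s,t))$. This is integrable on $[0,T]^2$. For every $t_1\le T$, dominated convergence shows that (4.4) tends to

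$$\mathcal R(t_1)=\int_0^{t_1}\!\!\int_0^t\frac{\kappa\,\mathbb E|\delta^s_t|^2}{(1-\kappa s)^2}\,ds\,dt<\infty .$$

For $t_1<T$, Lemma 4.5 upgrades this to convergence of $h\sum_{lh\le t_1}\mathcal E_l$ in $L^2$. The remaining dates contribute a nonnegative term whose mean tends to $\mathcal R(T)-\mathcal R(t_1)$. Letting $t_1\uparrow T$ proves (b).

(c) For $t_1<1/\kappa$, the policies up to time $t_1$ are eventually unique, and the summands in (4.4) are bounded. As before, $h\sum_{lh\le t_1}\mathcal E_l\to\mathcal R(t_1)$ in probability. By continuity, $\mathbb E|\delta^s_t|^2$ is bounded below by a positive constant near $s=t=1/\kappa$. Thus $\mathcal R(t_1)$ diverges logarithmically as $t_1\uparrow1/\kappa$. ∎

### 4.3. Proof for neural networks

Let $\Xi$ be the $M\times mN_T$ matrix of the sample, and $\Xi_k$ its first $mk$ columns. We use two standard facts [20]. First, $\|\Xi\|^2\le C_0M$ with probability tending to one, since $N_T=O(M)$. Second, a $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\zeta$ with probability at most $2e^{-c\zeta^2/\Lambda^2}$, for a universal $c>0$.

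**Part (a).** We use a net argument of the kind employed for projection pursuit [3]. For a matrix $U$ with $2w$ orthonormal rows, let $\mathcal W_U$ be the quadratic Wasserstein distance between the empirical law of the $U\xi^{(\mu)}$ and the standard Gaussian law on $\mathbb R^{2w}$.

Its mean does not depend on $U$ and tends to zero. It is an $M^{-1/2}$-Lipschitz function of $\Xi$, and

$$|\mathcal W_U-\mathcal W_{U'}|\le M^{-1/2}\|\Xi\|\,\|U-U'\|_F .$$

The matrices $U$ have a $\zeta$-net of size $(C/\zeta)^{2wmN_T}=e^{o(M)}$. A union bound gives $\sup_U\mathcal W_U\to0$ in probability.

By variation of constants, $\ell^i(\alpha,\xi)$ is a linear combination of products of two factors, and the absolute values of the coefficients have a bounded sum. Each factor is an action or a coordinate of the uncontrolled state. For a suitable $U$, both factors are $C$-Lipschitz functions of $U\xi$, bounded by $C$ at the origin. The sample mean of their product therefore differs from its expectation by at most $C(1+\mathcal W_U)\mathcal W_U$. This proves (a).

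**Part (b).** Write $\|u\|_{M,q}^q=\frac hM\sum_{\mu,k}|u_k(\xi^{(\mu)})|^q$, and let $\langle\cdot,\cdot\rangle_M$ be the inner product for $q=2$. Since $K^h$ is bounded, $H$ is uniformly bounded in each of these norms, and so is $D$.

By Lemma 4.2, there is a closed interval $I\subset(0,T)$ on which the variances of $\alpha^{*,h,i}_k$ and $\gamma^{h,i}_k$ are bounded below by a positive constant. Let $\theta_k$ be the gradient of the affine function $\alpha^{*,h,i}_k$. Then $|\theta_k|$ is bounded below for $kh\in I$.

*Step 1: a profitable direction.* For $kh\in I$ define

$$y_k=\frac1M\Xi_k^\top\boldsymbol\gamma^{h,i}_k,\qquad z^i_k(\xi)=y_k\cdot\xi_{\le k},$$

and let all other entries of $z$ be zero. The vector $\boldsymbol\gamma^{h,i}_k$ is Gaussian and independent of $\Xi_k$. Hence $|y_k|^2$ has the law of $\operatorname{Var}(\gamma^{h,i}_k)\,\chi^2_M\chi^2_{mk}/M^2$, where $mk$ is of order $M$.

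Conditionally on $\Xi_k$ with $\|\Xi_k\|^2\le C_0M$, the vector $\boldsymbol z^i_k=M^{-1}\Xi_k\Xi_k^\top\boldsymbol\gamma^{h,i}_k$ has centered Gaussian entries of bounded variance. Thus $M^{-1/4}|\boldsymbol z^i_k|_{\ell^4}$ has bounded mean, and it is a $CM^{-1/4}$-Lipschitz function of $\boldsymbol\gamma^{h,i}_k$.

Concentration and a union bound over the $O(M)$ dates show that, with probability tending to one,

$$\|\Xi\|^2\le C_0M,\qquad\max_k|y_k|+\|z\|_{M,4}\le C,\qquad\langle\gamma^h,z\rangle_M=h\sum_k|y_k|^2\ge c_1>0 .$$

We work on this event, on which also $\|\gamma^h\|_{M,2}\le C$. The event does not depend on $\alpha$.

*Step 2: the deviation.* For $kh\in I$, compose $\alpha^i_k$ with the linear map

$$\xi_{\le k}\mapsto\tilde\xi=\xi_{\le k}-\varepsilon\,z^i_k(\xi)\,\theta_k/|\theta_k|^2 .$$

This changes only the first-layer weights. For small $\varepsilon$ the map has norm at most $2$, so the new profile $\tilde\alpha$ lies in $\mathcal N(w,2L)$. With $u=\alpha-\alpha^{*,h}$,

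$$\tilde\alpha-\alpha=-\varepsilon z+\varrho,\qquad\varrho^i_k=u^i_k(\tilde\xi)-u^i_k(\xi_{\le k}),\qquad|\varrho|\le C\varepsilon|z| .$$

*Step 3: $u$ is small on most sample paths.* Each entry of $u$ equals $g(U\xi)$, where $U$ has at most $w+1$ orthonormal rows, $g$ is $2L$-Lipschitz and $|g(0)|\le2L$. For every $\zeta>0$,

$$|g(x)|\le C_\zeta\|g\|_{L^2(\mathrm{Gauss})}+\zeta(1+|x|^2).$$

For large $|x|$ this follows from linear growth. For bounded $|x|$ it follows by averaging over the ball of radius $\zeta/(2L)$ about $x$.

The sample means of $|U\xi|^2$ and $|U\tilde\xi|^2$ are at most $4(w+1)C_0$. Therefore

$$\|u\|_{M,2}\le C,\qquad\|u\|_{M,1}+\|\varrho\|_{M,1}\le C_\zeta\|u\|+C\zeta .$$

Hölder's inequality gives

$$\|u\|_{M,4/3}\le\|u\|_{M,1}^{1/2}\|u\|_{M,2}^{1/2},\qquad\|\varrho\|_{M,2}\le\|\varrho\|_{M,1}^{1/3}\|\varrho\|_{M,4}^{2/3}.$$

Both are thus bounded by $\omega(\|u\|)$, for a fixed function $\omega$ that tends to zero at the origin.

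*Step 4: the gain.* Expanding the quadratic cost,

$$\begin{aligned}\hat J^i(\tilde\alpha)-\hat J^i(\alpha)&\le\langle\gamma^h+Hu,\,-\varepsilon z+\varrho\rangle_M+C\varepsilon^2\\&\le-\varepsilon c_1+C\|u\|_{M,4/3}\|z\|_{M,4}+C\|\varrho\|_{M,2}+C\varepsilon^2\\&\le-\varepsilon c_1+C\varepsilon^2+C\omega(\|u\|).\end{aligned}$$

Choose first $\varepsilon$ and then $c$ small enough. ∎

## 5. The systemic risk model

We apply the results to the game of Carmona, Fouque and Sun [5], which is the benchmark in [11]. With $Y^i=\bar X-X^i$,

$$dX^i_t=(aY^i_t+\alpha^i_t)\,dt+\sigma\big(\rho\,dW^0_t+\sqrt{1-\rho^2}\,dW^i_t\big).$$

The running cost is $\frac12(\alpha^i)^2-q\alpha^iY^i+\frac\epsilon2(Y^i)^2$ and the terminal cost is $\frac c2(Y^i_T)^2$. Here $N\ge2$, $a,q,c\ge0$ and $\epsilon\ge q^2$. We exclude degenerate cases by assuming $\sigma>0$, $|\rho|<1$ and $c+\epsilon-q^2>0$.

Put $\vartheta=1-1/N$ and $Z^i=\sigma\sqrt{1-\rho^2}\,(\bar W-W^i)$, where $\bar W$ is the mean of $W^1,\dots,W^N$. Let $\eta$ solve the Riccati equation of [5],

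$$\dot\eta=\big(2a+(1+\vartheta)q\big)\eta+\vartheta\eta^2-(\epsilon-q^2),\qquad\eta_T=c .$$

It is bounded and positive on $[0,T)$. Put $b=q+\vartheta\eta$ and $\nu=a+\vartheta(q+\eta)$.

**Proposition 5.1.** *Assumption 4.1 and the nondegeneracy conditions of Theorems 4.3(c) and 4.4(b) hold. For $t\ge s$,*

$$\delta^{s,i}_t=\vartheta\chi^i_t-\vartheta b_t\int_s^te^{-\int_r^t(a+b)}\chi^i_r\,dr,\qquad\chi^i_t=\int_t^Te^{-\int_t^r\nu}\eta_r\,dZ^i_r. \tag{5.1}$$

*For affine policies, small $h$ and $M\ge mN_T+2$,*

$$\mathbb E\|\hat\alpha-\alpha^*\|^2\asymp h+\frac1{Mh}.$$

*Among these grids, the smallest mean square error is of order $M^{-1/2}$, attained for $N_T\asymp\sqrt M$.*

*Proof.* We have $dY^i=(\bar\alpha-\alpha^i-aY^i)\,dt+dZ^i$ and $F^i=\alpha^i-qY^i-\vartheta y^i$, where

$$\dot y^i=ay^i+q\alpha^i-\epsilon Y^i,\qquad y^i_T=cY^i_T .$$

Suppose that $F=0$ on $[s,T]$. Then $\dot y^i=(a+\vartheta q)y^i-(\epsilon-q^2)Y^i$. Since $\sum_iY^i=0$, we get $\sum_iy^i=0$ and $\bar\alpha=0$.

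By the Riccati equation, $\chi^i=y^i-\eta Y^i$ satisfies $d\chi^i=\nu\chi^i\,dt-\eta\,dZ^i$ and $\chi^i_T=0$. So it is given by (5.1), and on $[s,T]$,

$$\alpha^i=bY^i+\vartheta\chi^i,\qquad dY^i=-\big((a+b)Y^i+\vartheta\chi^i\big)dt+dZ^i .$$

Without noise, $\chi=0$. This proves Assumption 4.1. It also describes the response to the initial state and to each past shock, so $\alpha^{*,i}=bY^i$, as in [5]. Subtracting the two systems gives (5.1).

In particular, $\delta^{t,i}_t=\vartheta\chi^i_t$ has positive variance for $t<T$. Hence $\gamma\not\equiv0$, and by symmetry $\gamma^i\not\equiv0$ for each $i$. Also $\alpha^{*,i}_t$ has positive variance on $(0,T)$. These are the nondegeneracy conditions.

By unbiasedness,

$$\mathbb E\|\hat\alpha-\alpha^*\|^2=\|\alpha^{*,h}-\alpha^*\|^2+\sum_k\Delta\lambda_k\|\delta^{k,h}\|^2 .$$

The sum is of order $1/(Mh)$, by (4.5), Lemma 4.2 and $\int_0^T\|\delta^s\|^2ds>0$. The first term is at most $Ch$ by Lemma 4.2. It is also bounded below by a multiple of $h$: for $kh\le t\le T/2$, the conditional variance of $b_tY^i_t$ given the noise up to time $kh$ is at least a positive multiple of $t-kh$. ∎

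**Example.** Let $a=q=\epsilon=0$ and $T'=T+1/(\vartheta c)$. Then $b_t=1/(T'-t)$, and

$$\delta^{s,i}_t=\frac{Z^i_T-Z^i_s}{T'-s}-\int_s^t\frac{dZ^i_r}{T'-r}.$$

With $x_s=1/(1+\vartheta c(T-s))$, the Itô isometry turns the limit in Theorem 4.3(b) into

$$(N-1)\sigma^2(1-\rho^2)\int_0^T\frac{\kappa}{(1-\kappa s)^2}\Big[(1+2x_s)\log\frac1{x_s}-(1-x_s)(2+x_s)\Big]ds .$$

## 6. Conclusion, discussion and extension

On a fixed sample, fictitious play with nested features converges whenever the exact iteration does, and its limit has the expected costs of an insider equilibrium. A stopping rule based on the change between stages cannot detect the difference, because the convergence is at least as fast.

### 6.1. Refining the grid and repeating the sample

The relevant ratio is $mN_T/M$. It is at most about one percent in the experiments of [11], far below the threshold. The finer grids contemplated in [11, Section 5.1] require proportionally more paths to keep the same statistical error. Since the learned strategy is unbiased under the hypotheses of Theorem 3.2(c), averaging the outputs of $n$ independent runs divides its statistical mean square error exactly by $n$.

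### 6.2. Other architectures and games

The exact identities use quadratic costs, additive noise, and nested linear policy classes shared by the players. For fully trained networks, Theorem 4.4 gives the critical order of $M$ but not the value of the error, and it does not address early stopping. Recurrent networks share weights across inputs, so the deviation used in its proof is not available to them. Their sample complexity, and the extension to nonlinear games, are not settled here.
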